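\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\CoVaR}{\operatorname{CoVaR}^{=}_{\alpha,\beta}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hE}{\widehat{E}}

\newtheorem{theorem}{Theorem}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{CoVaR-based portfolio selection by one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zalewska's theorem on minimum-CoVaR and
CoVaR-efficient portfolios under normally distributed returns. Existence,
uniqueness, the optimal weights and the minimal risk all come from a single
application of the Cauchy--Schwarz inequality. No derivative is taken, no
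auxiliary problem is solved, and the linear independence hypothesis of the
original statement is not needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

How hard is it to find the portfolio that best withstands the distress of one
asset? The setting for this question goes back to \citet{M52}. There are
$n\geq 2$ risky assets, whose returns $R=(R_1,\dots,R_n)\T$ have mean $\mu$ and
covariance matrix $\Sigma$. A \textbf{portfolio} is a vector $x\in\mathbb{R}^n$
with coordinates summing to $1$, short positions being allowed. Having chosen a
measure of risk and an expected return $E$, the investor solves
\begin{equation}\label{general}
\left\lbrace\begin{array}{l}
\operatorname{risk}(x)\rightarrow\min\\
x\T\mu=E\\
x_1+\dots+x_n=1.
\end{array}\right.
\end{equation}
We keep the two customary assumptions: $\Sigma$ is positive definite, and $\mu$
is not a multiple of $\one_n=(1,\dots,1)\T$. One portfolio \textbf{dominates}
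another if its expected return is at least as large and its risk at least as
small, with one of the two inequalities strict. An undominated portfolio is
called \textbf{efficient}.

For the standard deviation, problem \eqref{general} was solved in closed form by
\citet{Merton}. For the risk measure $\CoVaR$ of \citet{AB16} and normal returns
it was solved by \citet[Theorem~1]{Z17}, who also found the efficient
portfolios.\footnote{See also the subsequent article \citep{Z18}. Our
comparisons refer to the 2017 text.} Her proof has two stages. First an
additional linear constraint is imposed, and the resulting quadratic problem is
solved by Lagrange multipliers and the inversion of a Gram matrix. Then the level
of that constraint is optimized by a lemma from one-variable calculus, and the
result is substituted back. One value of $E$ is treated separately.

Our purpose is to replace both stages by one identity, formula \eqref{key} below.
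It writes the risk as an affine function of the expected return plus the gap in a
Cauchy--Schwarz inequality. The gap vanishes exactly on a ray, and the ray meets
the feasible set exactly once. We first recall the related work on
value-at-risk, then state the theorem and work out an example. All proofs are in
the Appendix.

\section{Risk measured by VaR}\label{sec:VaR}

The value-at-risk $\VaR_\alpha(X)$ of a return $X$ is minus its upper
$\alpha$-quantile. With $\Phi$ denoting the standard normal distribution
function,
\begin{equation}\label{VaR}
\VaR_\alpha(X)=-m-s\,\Phi^{-1}(\alpha)
\qquad\mbox{for } X\sim\mathcal{N}(m,s^2),\ s\geq 0.
\end{equation}
Under normality the value-at-risk of a portfolio is therefore a linear function
plus a multiple of a Euclidean norm; see \citet{AB02} for the consequences for
portfolio selection. Problem \eqref{reduced} below has the same shape, so the
literature on minimizing such functions offers other routes to the first half of
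Zalewska's theorem.

\citet{L08a,L08b} obtains the minimizer under affine constraints by partitioning
the matrices involved, and \citet{O12} simplifies this solution using Lagrange
multipliers. \citet{AA20} pass through Merton's hyperbola and minimize a linear
function over it. Closest to our formulae are \citet[Section~3]{VK08}, who use a
Lagrangian with an auxiliary variable and two multipliers. Their solution contains
counterparts of the number $\lambda_+$ and the direction $v_+$ used below.

Each of these routes either solves a mean-variance problem first or solves
first-order conditions. In the latter case one must still show that the
stationary point is the unique global minimum. Moreover, for $E=\mu_1$ the
minimum in our problem lies exactly where the norm is not differentiable. The
proof below needs none of these steps.

Its tool is classical. Bounding a norm by a linear form is the familiar way to
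maximize the Sharpe ratio, and it underlies weak duality for second-order cone
programs \citep[Chapter~5]{BV04}. \citet[Proposition~1]{PZCM22} use such duality
to bound CoVaR from below when short sales are forbidden. What we contribute is
the observation that two explicit linear bounds, with their equality cases, prove
the whole of Zalewska's theorem.

\section{Risk measured by $\mathrm{CoVaR}^{=}$}\label{sec:CoVaR}

In the notation of \citet{MS14}, the measure of Adrian and Brunnermeier is
\begin{equation*}
\CoVaR(X\mid Y)=\VaR_\beta\big(X\mid Y=-\VaR_\alpha(Y)\big).
\end{equation*}
We use the model and the symbols of \citet{Z17}. Thus
$R\sim\mathcal{N}(\mu,\Sigma)$, $X=x\T R$, $Y=R_1$ and $\alpha,\beta\in(0,1/2)$,
so that $a=-\Phi^{-1}(\alpha)>0$ and $b=-\Phi^{-1}(\beta)>0$. Let $\sigma_1$ be
the standard deviation of $R_1$, and put $e_1=(1,0,\dots,0)\T$,
$q=\Sigma e_1/\sigma_1$ and $Q=\Sigma-qq\T$. Problem \eqref{general} becomes
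\begin{equation}\label{full}
\left\lbrace\begin{array}{l}
\CoVaR(x)=-x\T\mu+a\,x\T q+b\sqrt{x\T Qx}\rightarrow\min\\
x\T\mu=E\\
x_1+\dots+x_n=1.
\end{array}\right.
\end{equation}
To eliminate $x_1$, write
\begin{equation*}
\hx=(x_i)_{i=2}^n,\qquad \hmu=(\mu_i-\mu_1)_{i=2}^n,\qquad
\hq=(q_i-\sigma_1)_{i=2}^n,\qquad \hE=E-\mu_1,
\end{equation*}
and let $\hQ$ be $Q$ without its first row and column. Section~\ref{app:model}
verifies the formula in \eqref{full} and shows that $\hQ$ is positive definite.
Finally, set
\begin{gather*}
\alpha_C=\hmu\T\hQ^{-1}\hmu,\qquad
\beta_C=\hmu\T\hQ^{-1}\hq,\qquad
\gamma_C=\hq\T\hQ^{-1}\hq,\\
G=\begin{pmatrix}\alpha_C&\beta_C\\ \beta_C&\gamma_C\end{pmatrix},\qquad
\Delta=b^2\alpha_C-a^2\det G.
\end{gather*}
Since $\hmu\neq 0$, we have $\alpha_C>0$.

\begin{theorem}[Zalewska]\label{main}
Suppose that $\Delta>0$. Problem \eqref{full} is equivalent to
\begin{equation}\label{reduced}
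\left\lbrace\begin{array}{l}
f(\hx)=-\mu_1+a\,\sigma_1-\hx\T\hmu+a\,\hx\T\hq+b\sqrt{\hx\T\hQ\hx}
\rightarrow\min\\
\hx\T\hmu=\hE,
\end{array}\right.
\end{equation}
and for every real $\hE$ the latter has exactly one solution, namely
\begin{equation}\label{solution}
\hx(\hE)=\frac{\hE}{\alpha_C}\,\hQ^{-1}\hmu
+|\hE|\,\frac{a}{\alpha_C\sqrt{\Delta}}\,\hQ^{-1}(\beta_C\,\hmu-\alpha_C\,\hq).
\end{equation}
The minimal risk is
\begin{equation}\label{value}
f\big(\hx(\hE)\big)=-\mu_1+a\,\sigma_1
+\hE\left(\frac{a\beta_C}{\alpha_C}-1\right)
+\frac{|\hE|}{\alpha_C}\sqrt{\Delta}.
\end{equation}
With $x(\hE)=\big(1-\one_{n-1}\T\hx(\hE),\ \hx(\hE)\T\big)\T$, the set of
$\CoVaR$-efficient portfolios is
\begin{enumerate}
\item empty, if $a\beta_C-\alpha_C\leq-\sqrt{\Delta}$;
\item $\{x(\hE)\mid\hE\geq 0\}$, if
$-\sqrt{\Delta}<a\beta_C-\alpha_C\leq\sqrt{\Delta}$;
\item $\{x(\hE)\mid\hE\in\mathbb{R}\}$, if $\sqrt{\Delta}<a\beta_C-\alpha_C$.
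\end{enumerate}
\end{theorem}

The original statement also asks that $\one_n,\mu,q$ be linearly independent,
which makes $G$ invertible; the dependent case is discussed there in a separate
remark. We never invert $G$, so the two cases need not be distinguished.

The proof is in Section~\ref{app:proof}. An example shows how it works.

\subsection{Example}

We take the data of Example~3 in \citet{Z17} and choose $a=1$, $b=2$:
\begin{equation*}
\mu=\begin{pmatrix}1\\2\\3\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&1&2\\1&9&0\\2&0&16\end{pmatrix},\qquad
\hQ=\begin{pmatrix}8&-2\\-2&12\end{pmatrix}.
\end{equation*}
The constraint is $x_2+2x_3=\hE$, and $f(\hx)=-x_2-x_3+2\sqrt{\hx\T\hQ\hx}$. The
vector $v=(1/2,1/2)\T$ satisfies $v\T\hQ v=4$ and $\hQ v=(3,5)\T$. By the
Cauchy--Schwarz inequality, every feasible $\hx$ satisfies
\begin{equation*}
f(\hx)\geq-x_2-x_3+(3x_2+5x_3)=2\hE,
\end{equation*}
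with equality exactly when $x_2=x_3\geq 0$. So for $\hE\geq 0$ the only solution
is $\hx=(\hE/3,\hE/3)\T$. In particular, for $E=2$ the equally weighted portfolio
is optimal, and its risk is $2$.

\section{Appendix: proofs \& auxiliary results}

\subsection{The formula for $\CoVaR$ and positive definiteness of $\hQ$}
\label{app:model}

This is standard Gaussian conditioning, included for completeness. Put
$Z=(R_1-\mu_1)/\sigma_1$ and $W=R-\mu-qZ$. Since $q=\operatorname{Cov}(R,Z)$, the
centred vector $W$ is uncorrelated with $Z$ and has covariance matrix $Q$. By
joint normality it is independent of $Z$. The stress event is $Z=-a$, and given
this event $X$ has the law $\mathcal{N}(x\T\mu-a\,x\T q,\ x\T Qx)$. Now
\eqref{VaR} gives the formula in \eqref{full}.

As $q_1=\sigma_1$, we have $W_1=0$, and so $x\T Qx=\hx\T\hQ\hx$. This is the
variance of $x\T W=y\T(R-\mu)$, where $y=x-(x\T q/\sigma_1)e_1$. If $\hx\neq 0$,
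then $y\neq 0$, and the variance $y\T\Sigma y$ is positive. Hence $\hQ$ is
positive definite. Substituting $x_1=1-x_2-\dots-x_n$ turns \eqref{full} into
\eqref{reduced}.

\subsection{Proof of the main theorem}\label{app:proof}

Equip $\mathbb{R}^{n-1}$ with the inner product $\langle u,w\rangle=u\T\hQ w$ and
its norm $\|\cdot\|$. Put
\begin{equation*}
\lambda_\pm=\frac{a\beta_C\pm\sqrt{\Delta}}{\alpha_C},\qquad
v_\pm=\hQ^{-1}(\lambda_\pm\,\hmu-a\,\hq).
\end{equation*}
Then $v_\pm\T\hmu=\alpha_C\lambda_\pm-a\beta_C=\pm\sqrt{\Delta}$, and
\begin{equation}\label{norm}
\|v_\pm\|^2=\alpha_C\lambda_\pm^2-2a\beta_C\lambda_\pm+a^2\gamma_C
=\frac{(\alpha_C\lambda_\pm-a\beta_C)^2+a^2\det G}{\alpha_C}=b^2.
\end{equation}
Since $\langle v_\pm,\hx\rangle=\lambda_\pm\,\hx\T\hmu-a\,\hx\T\hq$, every $\hx$
with $\hx\T\hmu=\hE$ satisfies
\begin{equation}\label{key}
f(\hx)=-\mu_1+a\,\sigma_1+(\lambda_\pm-1)\hE
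+\Big[\,\|v_\pm\|\,\|\hx\|-\langle v_\pm,\hx\rangle\,\Big].
\end{equation}
Take the upper sign if $\hE\geq 0$ and the lower sign otherwise. By the
Cauchy--Schwarz inequality the bracket is nonnegative, and, as $v_\pm\neq 0$, it
vanishes exactly when $\hx=t\,v_\pm$ with $t\geq 0$. On this ray the constraint
reads $\pm t\sqrt{\Delta}=\hE$, that is, $t=|\hE|/\sqrt{\Delta}$. Hence
\eqref{reduced} has a unique solution, and the solution and its risk are
\begin{equation*}
\hx(\hE)=\frac{|\hE|}{\sqrt{\Delta}}\,v_\pm,\qquad
g(\hE)=-\mu_1+a\,\sigma_1+(\lambda_\pm-1)\hE.
\end{equation*}
With $\lambda_\pm$ written out and $\pm|\hE|=\hE$, these are \eqref{solution} and
\eqref{value}.

It remains to find the efficient portfolios. Any portfolio other than $x(\hE)$
with the same expected return is dominated by $x(\hE)$. The portfolio $x(\hE)$
itself is undominated if and only if $g(\hE')>g(\hE)$ for all $\hE'>\hE$. The
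continuous function $g$ has slope $\lambda_--1$ to the left of $0$ and the larger
slope $\lambda_+-1$ to the right. So the condition holds if and only if the slope
immediately to the right of $\hE$ is positive. For $\hE\geq 0$ this means
$\lambda_+>1$, i.e.\ $a\beta_C-\alpha_C>-\sqrt{\Delta}$. For $\hE<0$ it means
$\lambda_->1$, i.e.\ $a\beta_C-\alpha_C>\sqrt{\Delta}$. Statements 1--3 follow.
\hfill$\square$

\subsection{Additional remarks}

The proof explains where $\Delta$ comes from. The vectors $v_\pm$ are the points
at which the line $\lambda\mapsto\hQ^{-1}(\lambda\hmu-a\hq)$ crosses the sphere
$\|v\|=b$, and $4\Delta$ is the discriminant of the quadratic equation for these
points. The two crossings give the two rays of optimal portfolios.

The same line shows why $\Delta>0$ is needed, a point on which \citet{Z17} appeals
to her calculus lemma. Let $\Delta\leq 0$, and let $v_0$ be the point of the line
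with $\lambda=a\beta_C/\alpha_C$. Then $v_0\T\hmu=0$, hence
$a\,v_0\T\hq=-\|v_0\|^2$, and the computation in \eqref{norm} gives
$\|v_0\|^2=b^2-\Delta/\alpha_C\geq b^2$. If $\hx$ is feasible and $t>0$, then
$\hx+tv_0$ is feasible too, and by the triangle inequality
\begin{equation*}
f(\hx+tv_0)\leq f(\hx)-t\,\|v_0\|\big(\|v_0\|-b\big)\leq f(\hx).
\end{equation*}
Thus for no $\hE$ does \eqref{reduced} have a unique solution, and if $\Delta<0$
the risk is unbounded below on every feasible set.

\section{Future research}

Two variants of the model are not covered by the argument. If short sales are
forbidden, \eqref{key} still gives a lower bound, but the ray on which it is
attained may miss the feasible set. If the stress event is
$Y\leq-\VaR_\alpha(Y)$, as in the other version of CoVaR studied by \citet{MS14},
the formula in \eqref{full} is no longer available. Can the optimal portfolios in
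either variant be identified by an equally short inequality?

\end{document}
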